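# Limits of Edge Augmentation: The Trade-off Between Robustness and the Dimension of Strong Structural Controllability up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how robust a connected undirected network with Laplacian dynamics can be if $m$ leaders must control a subspace of dimension at least $\delta$ for every choice of positive edge weights. Existing edge augmentation methods preserve a lower bound on this dimension, which leaves open whether far more robust networks exist. We determine the extremal trade-off for the dimension itself, up to polylogarithmic factors, for networks with $n$ nodes and all $m<\delta\le n$. The least Kirchhoff index is $n\delta/m$ (for $m\ge2$), the greatest vertex connectivity is $mn/\delta$, and the greatest number of edges exceeds $\binom{n-\delta}{2}$ by $mn$. The main tool is a spectral theorem: every connected graph has positive edge weights whose Laplacian has $O(R\log^6(2n/R))$ distinct eigenvalues, where $R$ is the sum of the reciprocal degrees. This one weighting limits the controllability of all leader sets at once.

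## I. Introduction

Adding links to a network makes it more robust to noise and failures, as measured by the Kirchhoff index $K_f$ [9] or by connectivity. It can also reduce the part of the state space that the leaders control. When coupling strengths are unknown, that part is measured by the dimension of strong structural controllability (SSC), the least rank of the controllability matrix over all positive edge weights.

Abbas, Shabbir, Jaleel and Koutsoukos [1] asked how many edges can be added while this dimension stays at least $\delta$. Their algorithms preserve a lower bound on the dimension that is based on distances [2]. Such a method cannot tell whether it stops because controllability would be lost or only because the bound would be lost. To decide this, one needs the converse: in *every* sufficiently robust network, some positive weights make most of the state space unreachable.

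In this paper, we prove such a converse for connected undirected networks with $n$ nodes and $m$ leaders. Our contributions are as follows.

- We show that some positive weights give a Laplacian with $O(R\log^6(2n/R))$ distinct eigenvalues, where $R=\sum_v 1/\deg(v)$. Hence the dimension of SSC is $O(mR\log^6(2n/R))$ wherever the leaders are placed (Theorem 4.4).
- For $2\le m<\delta\le n$, we show that the least Kirchhoff index compatible with dimension at least $\delta$ is $n\delta/m$, up to a factor $O(\log^6(2mn/\delta))$ (Theorem 5.1).
- For $1\le m<\delta\le n$, we show that the greatest vertex connectivity is $mn/\delta$, up to a factor $O(\log^3(2mn/\delta))$, and that the greatest number of edges is $\binom{n-\delta}{2}+O(mn\log^4n)$. Networks certified by the distance bound match both results up to the logarithmic factors (Theorem 5.1).

The closest earlier study is [6], which computes how many leaders clique chains need and constructs dense, completely controllable networks. Further designs appear in [7], directed augmentation in [5], and a trade-off involving control energy in [10]. Lower bounds on the dimension of SSC come from distances and zero forcing [2]–[4]. The standard upper bound uses equitable partitions [8] and is trivial when the graph has no suitable partition. To our knowledge, no upper bound in terms of robustness was known for general networks.

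Few distinct eigenvalues have mostly been studied for matrices with arbitrary signs and an arbitrary diagonal [11], [12]. A Laplacian has neither freedom, and its inverse eigenvalue problem was taken up only recently [13], [14]. We borrow the transversality method of [12], [14], [15], and the use of very heavy edges to imitate contraction from [15]. Our relays create couplings at second order, as the perturbation gadgets of [17] do. Lemma 3.4 is in the spirit of the sampling lemma of [18].

Section II states the problem. Section III creates multiple eigenvalues when the diagonal is free. Section IV transfers them to Laplacians with arbitrary degrees. Section V derives the trade-off, and Section VI concludes.

## II. Preliminaries and Problem Description

### A. Notations

The network is a connected simple undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n\ge2$ nodes. Auxiliary graphs need not be connected. Put $R=\sum_v1/\deg(v)$, so that $1<R\le n$. Logarithms have base 2, and all constants, including those in $O(\cdot)$, are absolute. For a symmetric matrix $A$, we write $q(A)$ for its number of distinct eigenvalues and $A^+$ for its pseudoinverse.

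For $a>0$, the *$a$-core* of a graph is its largest subgraph of minimum degree at least $a$. It may be empty. It is obtained by repeatedly deleting nodes of degree less than $a$. Counting each edge at the end deleted first gives:

**(P)** If $X$ is a set of nodes outside the $a$-core, then at most $a|X|$ edges lie within $X$ or join $X$ to the core.

A sum $S$ of independent indicators with mean $\mu$ satisfies the Chernoff bounds $\Pr[S<\mu/2]\le e^{-\mu/8}\le 8/\mu$ and $\Pr[S\ge x]\le2^{-x}$ for $x\ge6\mu$.

### B. Strong Structural Controllability and Robustness

For positive edge weights $w$, the agents follow $\dot x=-\mathcal L_wx+\mathcal Bu$. Here $\mathcal L_w$ is the weighted Laplacian, and the columns of $\mathcal B$ are the coordinate vectors $e_v$ of the $m$ leaders $v\in\mathcal V_\ell$. The *dimension of SSC* is
$$\gamma(\mathcal G,\mathcal V_\ell)=\min_{w>0}\ \operatorname{rank}\,[\,\mathcal B\ \ \mathcal L_w\mathcal B\ \cdots\ \mathcal L_w^{n-1}\mathcal B\,].$$
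The range of this matrix is the direct sum of the projections of $\operatorname{range}\mathcal B$ onto the eigenspaces of $\mathcal L_w$. Thus, for every $w>0$,
$$\gamma(\mathcal G,\mathcal V_\ell)\le\sum_\lambda\min\{m,\operatorname{mult}(\lambda)\},\tag{1}$$
where $\lambda$ runs over the distinct eigenvalues of $\mathcal L_w$.

As in [6], the Kirchhoff index is $K_f=n\operatorname{tr}\mathcal L^+$, where $\mathcal L$ is the Laplacian with unit weights.

### C. Problem Description

**Problem.** For $1\le m<\delta\le n$, let $\mathbb G(n,m,\delta)$ be the set of connected graphs on $n$ nodes in which some $m$ leaders give $\gamma\ge\delta$. Find the least Kirchhoff index, the greatest vertex connectivity and the greatest number of edges in $\mathbb G(n,m,\delta)$.

Every feasible solution of the augmentation problem in [1] lies in this set. The answers therefore limit all augmentation methods.

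### D. The Distance-Based Lower Bound

We use the following result only for examples.

**Theorem 2.1** [2]. *Let $v_1,\dots,v_\delta$ be nodes. Suppose that for each $i$ some leader is strictly closer to $v_i$ than to every $v_j$ with $j>i$. Then $\gamma\ge\delta$.*

## III. Creating Multiple Eigenvalues with a Free Diagonal

By (1), it suffices to find weights with few distinct eigenvalues. We build them on a subgraph and then give all other edges small weights. The multiplicities must survive this last step, so we first formalize that requirement.

### A. Stable Families

A *family* is a smooth map $t\mapsto A(t)$ from an open subset of a Euclidean space to tuples of symmetric matrices of fixed sizes. For a tuple $B=(B_i)$, put $q(B)=\sum_iq(B_i)$.

**Definition** (*Stable family*). A family is *$k$-stable at $t^\ast$* if there is a smooth map $F$ from a neighborhood of $A(t^\ast)$, in the space of all such tuples, to a Euclidean space, such that:

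1. $F(A(t^\ast))=0$, and $F\circ A$ has surjective derivative at $t^\ast$;
2. $F(B)=0$ implies $q(B)\le k$.

**Lemma 3.1.**

*(a) Let $A(t,\varepsilon)$ be smooth near $(t^\ast,0)$, and let $A(\cdot,0)$ be $k$-stable at $t^\ast$. Then for all small $\varepsilon$, the family $A(\cdot,\varepsilon)$ is $k$-stable at a point that tends to $t^\ast$ as $\varepsilon\to0$.*

*(b) Let $\Psi$ be a smooth map to tuples, defined near $A(t^\ast)$, with $q(B)\le q(\Psi(B))+c$ for all $B$. If $\Psi\circ A$ is $k$-stable at $t^\ast$, then $A$ is $(k+c)$-stable there.*

*(c) A tuple of $k_i$-stable families with independent parameters is $(\sum_ik_i)$-stable.*

*Proof:* Part (a) is the implicit function theorem. For (b), use $F\circ\Psi$. For (c), use the product of the maps $F$. ∎

The next lemma is standard perturbation theory (see [16]).

**Lemma 3.2.** *Let the space be an orthogonal sum of invariant subspaces $E_i$ of a symmetric matrix $A$, on which $A$ has pairwise disjoint spectra. Let the columns of $Q_i$ be an orthonormal basis of $E_i$. There are smooth maps $\Psi_i$, defined for symmetric $B$ near $A$, such that $B$ is orthogonally similar to $\bigoplus_i\Psi_i(B)$. If $B$ preserves every $E_i$, then $\Psi_i(B)=Q_i^TBQ_i$. If $A$ acts on each $E_i$ as a scalar $\lambda_i$, then*
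$$\Psi_i(A+X)=\lambda_iI+Q_i^TXQ_i-Q_i^TX(A-\lambda_iI)^+XQ_i+\cdots,\tag{2}$$
*where the omitted terms have order at least three in $X$.*

*Proof:* Work in the basis $(Q_i)$. Consider $(\Omega,M)\mapsto e^\Omega Me^{-\Omega}$, where $M$ is symmetric and block diagonal, and $\Omega$ is skew-symmetric with zero diagonal blocks. Its derivative at $(0,A)$ is $(\Omega,M')\mapsto[\Omega,A]+M'$. This is bijective because the spectra are disjoint. Let $\Psi_i$ be the blocks of $M$ under the local inverse.

In the scalar case, the first-order terms give $M'_{ii}=X_{ii}$ and $\Omega_{ij}=X_{ij}/(\lambda_j-\lambda_i)$. The second-order term of $M_{ii}$ is then $-\frac12[\Omega,[\Omega,A]]_{ii}=-\sum_{j\ne i}X_{ij}X_{ji}/(\lambda_j-\lambda_i)$. ∎

For a graph $\mathcal H$, let $\mathcal S(\mathcal H)$ be the set of symmetric matrices with arbitrary diagonal, nonpositive entries on edges, and zeros elsewhere. Let $\sigma(\mathcal H)$ be the least $k$ for which some family with values in $\mathcal S(\mathcal H)$ is $k$-stable.

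### B. Relay Schemes

We divide the nodes into groups and let each group contribute only two eigenvalues. Members of a group need not be adjacent, so they are coupled through connected sets called relays. The nodes of a relay belong to other groups.

**Definition** (*Relay scheme*). A relay scheme in $\mathcal H$ consists of pairwise disjoint connected node sets, called *relays*, and a partition of all nodes into *groups*. Each relay and each group has a nonnegative integer *level*, and the following hold.

- **(R1)** Every node in a relay of level $j$ belongs to a group of level greater than $j$.
- **(R2)** The relays that meet a given group have a common level, and each meets it in one node.
- **(R3)** Each group of level $j$ has an ordering $v_1,\dots,v_\mu$ and pairwise disjoint collections $\mathcal C_1,\dots,\mathcal C_{\mu-1}$ of relays of level $j$. For all $a<b$, some relay in $\mathcal C_a$ contains a neighbor of $v_a$ and a neighbor of $v_b$.

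**Lemma 3.3.** *If $\mathcal H$ has a relay scheme with $g$ groups, then $\sigma(\mathcal H)\le2g$.*

*Proof:* Assign distinct reals $\lambda_Y$ to the groups $Y$, so that groups of higher level get larger numbers. Write $\lambda_v=\lambda_Y$ for $v\in Y$.

*Step 1: the relays.* For $\eta=(\eta_j)$, let $A_0(\eta)$ have entry $-\eta_j$ on the edges inside each relay of level $j$, and no other off-diagonal entries. Choose the diagonal so that the block of each relay $T$ has eigenvalues $\lambda_v$, $v\in T$. A node $v$ in no relay gets diagonal entry $\lambda_v$.

This choice exists and is smooth for small $\eta$. Indeed, the numbers $\lambda_v$, $v\in T$, are distinct by (R2), and at $\eta=0$ the Jacobian of the eigenvalues with respect to the diagonal is the identity.

We obtain smooth orthonormal eigenvectors $x_v$ with eigenvalues $\lambda_v$, each supported in the relay of $v$. We have $x_v=e_v$ if $v$ is in no relay or in a relay whose $\eta_j$ is zero. Keep $\eta$ small enough that the matrix $[x_v(u)^2]_{v,u}$ is invertible. Let $Q_Y$ have columns $x_v$, $v\in Y$.

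*Step 2: the couplings.* Take a group $Y$ of level $j$ and indices $a<b$. By (R3), choose neighbors $u_{ab}$ of $v_a$ and $u'_{ab}$ of $v_b$ in one relay of $\mathcal C_a$. Define a symmetric matrix $X$ with entry $s_j$ on each edge $v_au_{ab}$, entry $s_jt^Y_{ab}$ on each edge $v_bu'_{ab}$, and zeros elsewhere.

By (R1), an edge chosen at level $j$ joins a relay of level $j$ to a node that is in no relay or in a relay of lower level. So no edge is chosen from both ends. Since the $\mathcal C_a$ are disjoint, no edge receives two different entries.

The columns of $Q_Y$ are supported on relays of one level $i<j$ and on nodes of $Y$ that are in no relay. No chosen edge has both ends in relays of level $i$. A node of $Y$ that is in no relay has chosen edges only to relays of level $j$. Therefore
$$Q_Y^TXQ_Y=0.\tag{3}$$
Put $\Phi_Y=Q_Y^TX(A_0-\lambda_YI)^+XQ_Y$. This is smooth in $(\eta,s,t)$, because the spectrum of $A_0(\eta)$ is constant.

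*Step 3: equalizing the couplings.* We find positive $\eta$ and $s$, and constants $\kappa_Y$, such that the square system
$$(\Phi_Y)_{ab}=\kappa_Y\qquad(\text{all }Y,\ a<b)\tag{4}$$
has a positive solution $t^\ast$ with invertible Jacobian in $t$.

We proceed downward through the levels. Suppose that the equations of levels above $j$ have such a solution in their own variables, with $\eta_i=s_i=0$ for all $i\le j$. Choose $\eta_j>0$ so small that this solution persists.

Let $Y$ have level $j$. At present $x_{v_a}=e_{v_a}$, and the only nonzero entries of $X$ at $v_a$ are those chosen for $Y$. By (R1), the block of $A_0-\lambda_YI$ on a relay of level $j$ is positive definite. It is also irreducible with nonpositive off-diagonal entries, so its inverse is entrywise positive. Hence, for $a<b$,
$$(\Phi_Y)_{ab}=s_j^2\Big(g_{ab}\,t^Y_{ab}+\sum_{c<a}h_{abc}\,t^Y_{ca}t^Y_{cb}\Big),$$
where the coefficients do not depend on $s$ or $t$, and $g_{ab}>0$.

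For small $\kappa>0$, the inverse function theorem at $t^Y=0$ lets us make every bracket equal to $\kappa$. The solution is $\kappa/g_{ab}$ to first order, so it is positive, and its Jacobian is invertible. Fix these solutions for all groups of level $j$. Then choose $s_j>0$ so small that the solution for the higher levels persists, and put $\kappa_Y=s_j^2\kappa$. The new equations do not involve the variables of higher levels. So the joint Jacobian is block triangular and invertible, which completes the induction.

*Step 4: the family.* Fix $\eta$ and $s$, and set
$$A(t,y,\varepsilon)=A_0-\varepsilon X(t)+\varepsilon^2\operatorname{diag}(y).$$
Apply Lemma 3.2 to the eigenspaces of $A_0$. By (2) and (3), the matrices $\varepsilon^{-2}(\Psi_Y(A)-\lambda_YI)$ extend smoothly to $\varepsilon=0$, where they equal
$$Q_Y^T\operatorname{diag}(y)Q_Y-\Phi_Y(t).$$
The first term is diagonal, since the columns of $Q_Y$ have disjoint supports. Its entries over all groups are $\sum_ux_v(u)^2y_u$, an invertible linear function of $y$.

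By Step 3, this tuple is a local diffeomorphism of $(t,y)$ at every point $(t^\ast,y)$. Choose $y$ so that it equals $B^\ast=(-\kappa_Y\mathbf 1\mathbf 1^T)_Y$. Then $q(B^\ast)\le2g$, and $F(B)=B-B^\ast$ shows that the limit family is $2g$-stable. By Lemma 3.1(a) and (b), so is $A(\cdot,\cdot,\varepsilon)$ for small $\varepsilon>0$. For $t>0$ its values lie in $\mathcal S(\mathcal H)$. ∎

### C. Randomized Construction of a Relay Scheme

**Lemma 3.4.** *Let each node of an $N$-node graph be open independently with probability $p$, and closed otherwise. There is a rule that partitions the nodes into cells such that:*

1. *each cell is a single closed node, or its open nodes form a connected set that dominates the cell;*
2. *the expected number of edges between different cells is at most $N/p$.*

*Proof:* Start a cell by claiming the first unclaimed node. Examine the nodes of the cell one at a time. Whenever an examined node is open, claim all its unclaimed neighbors for the cell. When all nodes of the cell have been examined, start the next cell. This gives the first property.

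Fix a node $v$. Each neighbor examined while $v$ is unclaimed is open with probability $p$, regardless of the past, and an open one claims $v$. So the expected number of such neighbors is at most $1/p$. They include all neighbors of $v$ in earlier cells. Summing over $v$ gives the second property. ∎

**Proposition 3.5.** *Let $J\ge1$ be an integer and $0<d\le2^J$. If all but $N_0$ of the $N$ nodes of $\mathcal H$ have degree at least $d$, then $\sigma(\mathcal H)=O(J^3N/d+N_0)$.*

*Proof:* Put
$$d_j=2^{-j}d,\qquad p_j=\frac{300}{d_j},\qquad \nu_j=\Big\lceil\frac1{p_j}\Big\rceil,\qquad k_j=\Big\lfloor\frac1{32J^2p_j}\Big\rfloor.$$
Let $h$ be the least $j\ge0$ with $k_j=0$. Then $h\le J$ and $2^{-h}=O(J^2/d)$. For $j<h$ we have $p_j\le1/(32J^2)$, $\nu_j\le128J^2k_j$ and $k_j\le\nu_j\le2^J$.

*Step 1: batches.* Let $W_0=Z_0$ be the set of all nodes. In round $j<h$, consider the experiment of Lemma 3.4 on $\mathcal H[W_j]$ with probability $p_j$. Call an edge *weak* if its ends are in different cells with probability greater than $1/8$, and *strong* otherwise. There are at most $8|W_j|/p_j$ weak edges.

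As long as some node has $\nu_j$ strong neighbors that are not yet in a batch of this round, make those neighbors a *batch*. Let $U_j$ be the set of nodes of $W_j$ in no batch. Every node has at most $1/p_j$ strong neighbors in $U_j$. So the degrees in $\mathcal H[W_j]$ of the nodes of $U_j$ sum to at most $17|W_j|/p_j$. Hence at most $|W_j|/8$ of them have $d_j/2$ or more neighbors in $W_j$.

Independently, let $S_j$ contain each node of $W_j$ with probability $1/8$, and let $Z_{j+1}$ contain each node of $\mathcal H$ with probability $2^{-j-1}$. Put
$$W_{j+1}=U_j\cup S_j\cup Z_{j+1}.$$
A node of degree at least $d$ has fewer than $d_j/2$ neighbors in $Z_j\subseteq W_j$ with probability at most $e^{-d_j/8}\le2^{-J}$. Thus $\mathbb E|W_{j+1}|\le\frac14\mathbb E|W_j|+2^{-j}N+N_0$, and by induction
$$\mathbb E|W_j|\le4\cdot2^{-j}N+2N_0.\tag{5}$$
Define the level of a node as the largest $j\le h$ for which it lies in $W_j$. A node of level $j<h$ lies in a batch of round $j$.

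*Step 2: relays.* Independently of Step 1 and of each other, the nodes pick $i\in\{0,\dots,J-1\}$ uniformly and, if $i<h$, a uniform color $c\in\{1,\dots,k_i\}$. Call $(i,c)$ the label of the node. The relays of level $i$ and color $c$ are the components of the graph induced by the nodes of $S_i$ with label $(i,c)$. Their nodes lie in $W_{i+1}$, so they have level greater than $i$.

Condition on $W_j$ and fix a batch of round $j$. We claim that each of the following fails with probability at most $2^{-J}$.

- (i) For any two nodes of the batch and any color $c\le k_j$, some relay of level $j$ and color $c$ contains a neighbor of each.
- (ii) No label $(i,c)$ with $i<j$ occurs more than $768J$ times in the batch.

Two nodes of the batch have a common strong neighbor. In the experiment with probability $p_j$, they are therefore closed and in the same cell with probability at least $3/4-2p_j\ge1/2$. In that case a connected set of open nodes contains a neighbor of each.

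Each node of $W_j$ lies in $S_j$ and has label $(j,c)$ independently with probability $1/(8Jk_j)\ge4Jp_j$. This random set can be coupled to contain $4J$ independent samples of density $p_j$. So (i) fails with probability at most $\nu_j^2k_j2^{-4J}\le2^{-J}$.

For (ii), a given label occurs at most $\nu_j/(Jk_i)\le128J$ times in expectation. There are at most $J2^J$ labels, so the Chernoff bound proves the claim.

*Step 3: groups.* Suppose that (i) and (ii) hold for a batch of round $j$, and consider its nodes of level $j$. Those in relays have labels $(i,c)$ with $i<j$. Split them into at most $768J^2$ sets, each with a single value of $i$ and distinct colors. Those in no relay form one more set. Cut these sets into groups of size at most $k_j$, and give the groups level $j$. There are at most $768J^2+1+\nu_j/k_j=O(J^2)$ of them. They satisfy (R2), and (R3) holds with $\mathcal C_a$ the relays of level $j$ and color $a$.

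If (i) or (ii) fails, use singleton groups instead. This adds at most $2\cdot2^{-J}\nu_j\le2$ groups per batch in expectation. Nodes of level $h$ also form singleton groups. Every group has the level of its nodes, so (R1) holds.

Round $j$ has at most $p_j|W_j|$ batches, and $\sum_{j<h}J^2p_j\le1/16$. By (5), the expected number of groups is at most
$$\sum_{j<h}O(J^2)\,p_j\,\mathbb E|W_j|+\mathbb E|W_h|=O(J^3N/d+N_0).$$
Apply Lemma 3.3 to an outcome that meets this bound. ∎

## IV. Laplacians with Few Distinct Eigenvalues

Two obstacles remain. The diagonal of a Laplacian is fixed by its other entries, and a network with a small Kirchhoff index may have many nodes of small degree. We handle both by attaching short paths to a heavily weighted center. The eigenvalues of these paths then play the role of the free diagonal.

### A. Patches

To *ground* a set of nodes is to delete their rows and columns from a matrix.

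**Definition** (*Patch*). A patch of *cost* $k+1$ consists of a node set $P$, a root in $P$, and a smooth family of nonnegative weights on $\mathcal G[P]$. The edges of positive weight must connect $P$, and the Laplacian grounded at the root must be $k$-stable. A single node is a patch of cost 1.

**Lemma 4.1.** *Suppose that $\mathcal G$ contains disjoint patches with $N$ nodes in total and total cost $Q$. Then there are positive weights $w$ on $\mathcal E$ such that some $N$ of the eigenvalues of $\mathcal L_w$, counted with multiplicity, take at most $2Q$ distinct values.*

*Proof:* Let the patches be $P_1,\dots,P_g$, with Laplacians $L_i(t_i)$ whose grounded versions are $k_i$-stable at $t_i^\ast$. Rescaling preserves stability, so we may assume that the nonzero spectra of the $L_i(t_i^\ast)$ are disjoint. Put
$$L(t,\varepsilon)=\Big(\bigoplus_iL_i(t_i)\oplus0\Big)+\varepsilon\mathcal L.$$
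For $\varepsilon>0$ this is a Laplacian of $\mathcal G$ with positive weights.

Apply Lemma 3.2 to $L(t^\ast,0)$. Take $E_i$ to be the vectors supported on $P_i$ with sum zero, and $E_0$ to be the kernel, which has dimension $g+n-N$. For $i\ge1$, view $M_i=Q_i\Psi_i(L(t,\varepsilon))Q_i^T$ as a matrix on $P_i$. At $\varepsilon=0$ it equals $L_i(t_i)$. Let $M_i'$ be $M_i$ grounded at the root.

By Lemma 3.1(a) and (c), some $t$ and some $\varepsilon>0$ give $\sum_iq(M_i')\le\sum_ik_i$. By Cauchy interlacing, an interval that contains no eigenvalue of $M_i'$ contains at most one of $M_i$. So $q(M_i)\le2q(M_i')+1$. Discard $n-N$ eigenvalues of the block $\Psi_0$. The remaining eigenvalues take at most $2\sum_ik_i+2g=2Q$ values. ∎

### B. Subgraphs of Large Minimum Degree with Attached Paths

**Lemma 4.2.** *For every integer $D\ge1$ there is $\Lambda>1$ with the following property. For all integers $D\ge b_1>\dots>b_r\ge1$, the path with $r$ edges has positive weights for which its Laplacian, grounded at one end, has eigenvalues $\Lambda^{b_1},\dots,\Lambda^{b_r}$. At these weights, the map from weights to eigenvalues is a local diffeomorphism.*

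*Proof:* The grounded Laplacian is $U^T\operatorname{diag}(\omega)U$ with $U$ square and invertible. The $k$th elementary symmetric function of its eigenvalues is $\sum_{|I|=k}c_I\prod_{i\in I}\omega_i$, where the $c_I>0$ are the principal minors of $UU^T$. Equate these functions to those of the numbers $\Lambda^{b_i}$. Substitute $\omega_i=\Lambda^{b_i}z_i$, and divide the $k$th equation by $\Lambda^{b_1+\dots+b_k}$.

The resulting system is polynomial in $z$ and $1/\Lambda$. At $1/\Lambda=0$ it reads $c_{\{1,\dots,k\}}z_1\cdots z_k=1$ for $1\le k\le r$. This has a positive solution with invertible Jacobian, which persists for large $\Lambda$. The symmetric functions are local coordinates for distinct eigenvalues, so the last assertion follows. Only finitely many sequences $(b_i)$ occur, so one $\Lambda$ serves for all. ∎

**Proposition 4.3.** *Let $\mathcal K$ be a subgraph of $\mathcal G$ with minimum degree at least $d$, where $0<d\le2^J$ and $J\ge1$ is an integer. Suppose that each node of $\mathcal K$ is an end of a path in $\mathcal G$ with at most $r$ nodes, called its leg. Suppose that the legs are pairwise disjoint and have $N$ nodes in total. Then these $N$ nodes can be partitioned into patches of total cost $O(r^2J^3N/d)$.*

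*Proof:* *Step 1: centers.* Apply Lemma 3.4 to $\mathcal K$ with $p=1/2$. Call a node *typical* if it has at least $d/8$ open and at least $d/8$ closed neighbors in its own cell. An atypical node has more than $d/8$ edges leaving its cell, or has fewer than $d/4$ neighbors of one kind. By Lemma 3.4 and the Chernoff bound, the expected number of atypical nodes is $O(N/d)$.

Mark each open node independently with probability $\min\{1,8J/d\}$. A typical node has no marked neighbor in its cell with probability at most $e^{-J}\le1/d$. For every node without such a neighbor, mark the node itself if it is open or alone in its cell. Otherwise mark one of its open neighbors in the cell.

The marked nodes now dominate each cell. In a cell with open nodes they are all open, so they dominate the connected graph on those open nodes. A dominating set of a connected graph extends to a connected one at most three times as large, since two of its components can always be joined by adding at most two nodes.

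Thus each cell has a connected dominating set $Z$, its *center*, which consists of open nodes unless the cell is a single node. Fix an outcome in which the center nodes and atypical nodes number $O(JN/d)$ in total.

Call the nodes of $\mathcal K$ outside the centers *heads*. A typical head is adjacent to at least $d/8$ heads of its cell. Each cell will give one patch, formed by its center and the legs of its heads. The remaining nodes, which lie on the legs of center nodes, become single-node patches at cost $O(rJN/d)$.

*Step 2: auxiliary graphs.* Put $D=2r^2$. Each head $u$ independently picks a uniformly random set $\Pi_u\subseteq\{1,\dots,D\}$, with as many elements as its leg has nodes. For each cell and each $b\le D$, define a graph $\mathcal H_b$. Its nodes are the heads $u$ of the cell with $b\in\Pi_u$. Its edges are the edges $uu'$ of $\mathcal K$ between them with $\Pi_u\cap\Pi_{u'}=\{b\}$. These graphs are edge-disjoint, and their orders sum to at most $N$.

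Given $\Pi_u$ and $b\in\Pi_u$, each other head $u'$ independently satisfies $\Pi_u\cap\Pi_{u'}=\{b\}$ with probability at least
$$\frac1D\Big(1-\frac{(r-1)^2}{D-1}\Big)\ge\frac1{4r^2}.$$
Put $d'=d/(64r^2)$. A typical head has degree less than $d'$ in $\mathcal H_b$ with probability at most $4/d'$. An atypical head lies in at most $r$ of the graphs. By Proposition 3.5, some choice of the sets gives
$$\sum_{\text{cells}}\ \sum_b\sigma(\mathcal H_b)=O(r^2J^3N/d).\tag{6}$$

*Step 3: weights on the legs and between heads.* Fix a cell, and put $k=\sum_b\sigma(\mathcal H_b)$. Take $\sigma(\mathcal H_b)$-stable families $A_b(t)\in\mathcal S(\mathcal H_b)$ with independent parameters.

Extend the leg of each head $u$ by an edge from $u$ to $Z$. By Lemma 4.2, weight this path so that, with $Z$ grounded, its eigenvalues are $\Lambda^b$, $b\in\Pi_u$. An eigenvector of an irreducible tridiagonal matrix is nonzero at both ends. So we can choose unit eigenvectors $x_{u,b}$ with $\xi_{u,b}=x_{u,b}(u)>0$.

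Give each edge $uu'$ of $\mathcal H_b$ the weight $\varepsilon\omega_{uu'}$, where
$$\omega_{uu'}=-\frac{A_b(t)_{uu'}}{\xi_{u,b}\,\xi_{u',b}}\ge0.$$
Using Lemma 4.2 again, adjust the weights on the path of $u$ smoothly so that the eigenvalues of that path alone become
$$\Lambda^b+\varepsilon\Big(A_b(t)_{uu}-\xi_{u,b}^2\sum_{u'}\omega_{uu'}\Big),\qquad b\in\Pi_u.$$
The sum runs over the edges at $u$ in all the auxiliary graphs.

Let $M(t,\varepsilon)$ be the resulting Laplacian with $Z$ grounded. The matrix $M(t,0)$ does not depend on $t$, and its eigenspace for $\Lambda^b$ has the basis $x_{u,b}$, $u\in\mathcal H_b$. Apply Lemma 3.2 to these eigenspaces. By (2), the matrix $\varepsilon^{-1}(\Psi_b(M)-\Lambda^bI)$ extends smoothly to $\varepsilon=0$.

At $\varepsilon=0$ its diagonal is that of $A_b(t)$, by the choice of the adjusted eigenvalues. Its off-diagonal entries are $-\omega_{uu'}\xi_{u,b}\xi_{u',b}$. A weighted edge between two nodes of $\mathcal H_b$ must be an edge of $\mathcal H_b$, because its ends share exactly one index. So the limit is $A_b(t)$. By Lemma 3.1, we can fix $\varepsilon>0$ such that $M(\cdot,\varepsilon)$ is $k$-stable, with positive path weights near the stable point.

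*Step 4: weights on the center.* Choose a root in $Z$, and give weight $1/\tau$ to the edges of a spanning tree of $Z$. All unused edges have weight zero. Let $L'(t,\tau)$ be the Laplacian of the patch grounded at the root.

Then $\tau L'$ is smooth at $\tau=0$, where it equals $M_Z\oplus0$ with $M_Z$ positive definite of order $|Z|-1$. By (2), the block of $\tau L'$ that belongs to the eigenvalue zero, divided by $\tau$, extends smoothly to $\tau=0$ with value $M(t,\varepsilon)$. The other blocks have $|Z|-1$ eigenvalues in total. By Lemma 3.1(a) and (b), $L'(\cdot,\tau)$ is $(k+|Z|-1)$-stable for small $\tau>0$.

The patch therefore costs $k+|Z|$. Summing over the cells and using (6) completes the proof. ∎

### C. Arbitrary Networks

**Theorem 4.4.** *There is an absolute constant $C$ such that the following hold for every connected graph $\mathcal G$ with $n\ge2$ nodes and every set of $m$ leaders.*

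*(a) There are positive weights $w$, depending only on $\mathcal G$, with $q(\mathcal L_w)\le CR\log^6(2n/R)$. Consequently,*
$$\gamma(\mathcal G,\mathcal V_\ell)\le C\,mR\log^6(2n/R).$$

*(b) If $\mathcal G$ has a subgraph with $N$ nodes and minimum degree at least $d\ge1$, then*
$$\gamma(\mathcal G,\mathcal V_\ell)\le n-N+C\,\frac{mN\log^3(2d)}{d}.$$

*Proof:* For (b), apply Proposition 4.3 with $r=1$ and $J=\lceil\log(2d)\rceil$, then Lemma 4.1 and (1).

For (a), put $J=\lceil\log(2n/R)\rceil$, so that $2^{-J}n\le R$. By Lemma 4.1 and (1), it suffices to partition $\mathcal V$ into patches of total cost $O(J^6R)$.

*Step 1: classes.* Let $D_j$ be the node set of the $2^j$-core, so $D_0=\mathcal V$. Put $V_j=D_j\setminus D_{j+1}$ for $j<J$, and $V_J=D_J$. By (P), the nodes outside $D_{j+1}$ have average degree at most $2^{j+2}$. So at least half of them have degree at most $2^{j+3}$. Therefore
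$$\sum_{j=0}^J2^{-j}|V_j|\le R+\sum_{j\ge0}2^{1-j}\big|\{v:\deg(v)\le2^{j+3}\}\big|\le33R.\tag{7}$$

Give each node an independent uniform *tag* in $\{0,\dots,J\}$, and put $a_j=\lceil2^j/(4J)\rceil$. Call $v\in V_j$ *good* if it has at least $a_j$ neighbors in $D_j$ with tag $j$. The expected number of such neighbors is at least $2^j/(2J)$, so $v$ is bad with probability at most $16J2^{-j}$. By (7), we can fix the tags so that $O(JR)$ nodes are bad. Each good node of $V_j$ selects exactly $a_j$ such neighbors.

*Step 2: disjoint dense subgraphs.* For $j=0,\dots,J$ in turn, let $U_j$ be the set of good nodes of $V_j$ outside $\mathcal K_0,\dots,\mathcal K_{j-1}$. Let $\mathcal F_j$ be the graph formed by the edges from the nodes of $U_j$ to their selected neighbors. Let $\mathcal K_j$ be the $(a_j/6)$-core of $\mathcal F_j$. Since $\mathcal F_j$ has at most $a_j|V_j|$ edges, $\mathcal K_j$ has at most $12|V_j|$ nodes.

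Each node of $\mathcal K_j$ lies in $U_j$, or lies in $D_j$ and has tag $j$. For $i<j$, a node of the second kind is not in $V_i$ and does not have tag $i$. Hence the $\mathcal K_j$ are disjoint.

Call the nodes of the sets $U_j\setminus\mathcal K_j$ *loose*. They lie in none of the $\mathcal K_i$. Every other node is bad or lies in some $\mathcal K_i$.

*Step 3: legs.* Take $X\subseteq U_j\setminus\mathcal K_j$, and let $X'$ be the set of neighbors outside $\mathcal K_j$ selected by nodes of $X$. The nodes of $X$ select at least $a_j|X|/2$ distinct edges. Applying (P) to $X\cup X'$ in $\mathcal F_j$ gives
$$a_j|X|/2\le(a_j/6)(|X|+|X'|),$$
so $|X'|\ge2|X|$. By Hall's theorem, every loose node of $V_j$ can be assigned two selected neighbors outside $\mathcal K_j$, its *children*, with no child assigned twice. These children have tag $j$, so no node has two parents even across classes.

The *height* of a node is the least number of steps from parent to child needed to reach a node that is not loose. It may be infinite. A node of height at least $s+1$ has two children of height at least $s$. So at most $2^{-J}n\le R$ nodes have height at least $J$. Make them single-node patches.

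Link each remaining loose node to a child whose height is one less. The links partition the remaining nodes into paths with at most $J$ nodes, each ending at a node that is not loose. The paths that end outside all the $\mathcal K_j$ end at bad nodes. They contain $O(J^2R)$ nodes, which also become single-node patches. The other paths are legs of the $\mathcal K_j$.

*Step 4: the cost.* We claim that a loose node on a leg of $\mathcal K_j$ lies in a class $V_i$ with $i\le j$. A child of a node of $V_i$ lies in $D_i$, so the class index never decreases along links. It therefore suffices to consider the last loose node, say in $V_i$. Its linked child $u\in\mathcal K_j$ has tag $i$ and is not in $\mathcal K_i$. So $j\ne i$, and $u\in U_j\subseteq V_j$. Since $u\in D_i$, the claim follows.

Let $N_j$ be the number of nodes on the legs of $\mathcal K_j$. By the claim and (7),
$$\sum_j2^{-j}N_j\le13\sum_j2^{-j}|V_j|=O(R).$$
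Apply Proposition 4.3 to each nonempty $\mathcal K_j$, with $r=J$ and $d=a_j/6\ge2^j/(24J)$. The total cost is $\sum_jO(J^62^{-j}N_j)=O(J^6R)$. ∎

*Example.* The logarithmic factor in (a) cannot be removed entirely. For $k\ge2$, take cliques of sizes $1,k,k^2,\dots,k^k$ and join consecutive cliques completely. The last clique contributes at most 1 to $R$, and each of the others at most $1/k$. So $R\le2$. With the first node as the only leader, Theorem 2.1 gives $\gamma\ge k+1$, which has order $\log n/\log\log n$.

## V. Evaluation of the Trade-off

We now compare Theorem 4.4 with explicit networks. These extend designs of [6] and [7] to partial controllability.

**Theorem 5.1.** *There are absolute constants $c,C>0$ with the following property. Let $1\le m<\delta\le n$, and put $\beta=\log(2mn/\delta)$. All extrema below are taken over $\mathbb G(n,m,\delta)$.*

*(a) The least Kirchhoff index $K^\ast$ satisfies*
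$$c\,\frac{n\delta}{m\beta^6}\le K^\ast,\qquad\text{and}\qquad K^\ast\le\frac{3n\delta}{m}\quad\text{if }m\ge2.$$

*(b) The greatest vertex connectivity $\kappa^\ast$ and the greatest minimum degree $d^\ast$ satisfy*
$$m\Big\lfloor\frac n\delta\Big\rfloor\le\kappa^\ast\le d^\ast\le C\,\frac{mn}{\delta}\,\beta^3.$$

*(c) The greatest number of edges $e^\ast$ satisfies*
$$\binom{n-\delta+1}{2}+mn-\binom{m+1}{2}\le e^\ast\le\binom{n-\delta}{2}+C\,mn\log^4n.$$

*Proof:* *Bounds for every network.* Let $\mathcal G\in\mathbb G(n,m,\delta)$, and put $y=mn/\delta\ge1$. We use the following observation for $a\in\{3,6\}$. If $x\ge1$ and $x=O(y\log^a(2x))$, then $x=O(y^2)$, and hence $x=O(y\beta^a)$.

For (a), the Cauchy–Schwarz inequality gives
$$\mathcal L^+_{vv}\deg(v)\ge\big((\mathcal L^+\mathcal L)_{vv}\big)^2=(1-1/n)^2\ge1/4.$$
So $K_f\ge nR/4$. With $x=n/R$, Theorem 4.4(a) gives $x=O(y\log^6(2x))$. Thus $x=O(y\beta^6)$, and $K_f\ge n^2/(4x)$ yields the lower bound.

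For (b), connectivity is at most the minimum degree $d$. Theorem 4.4(b) with $N=n$ gives $d=O(y\log^3(2d))$, so $d=O(y\beta^3)$.

For (c), put $k=n-\delta$ and $M=Cm\log^3(2n)$, with $C$ from Theorem 4.4. Let $N_d$ be the number of nodes of the $d$-core. For $1\le d\le n$, Theorem 4.4(b) gives $N_d(1-M/d)\le k$. So $N_d\le k+2Mk/d$ when $d\ge2M$.

Delete the nodes one at a time, always taking one of minimum degree. If a node has degree at least $d$ when deleted, then the current graph lies in the $d$-core and has more than $d$ nodes. This happens at most $\max\{N_d-d,0\}$ times. Summing over $d$,
$$|\mathcal E|\le2Mn+\sum_{d=1}^{k}(k-d)+\sum_{d=1}^n\frac{2Mk}{d}=\binom k2+O(mn\log^4n).$$

*Networks for (b) and (c).* Take nodes $v_1,\dots,v_\delta$, with $v_i$ adjacent to $v_j$ when $0<|i-j|\le m$. This graph is $m$-connected and has $m\delta-\binom{m+1}2$ edges. Let $v_1,\dots,v_m$ be the leaders. Given $i$, choose $a\le m$ with $a\equiv i\pmod m$. The leader $v_a$ is at distance $(i-a)/m$ from $v_i$ and is farther from every later node.

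Replace each $v_i$ by a clique containing it, and join the cliques of adjacent nodes completely. The distances between the $v_i$ do not change, so $\gamma\ge\delta$ by Theorem 2.1.

For (b), use $n$ nodes in cliques of size at least $\lfloor n/\delta\rfloor$. Deleting fewer than $m\lfloor n/\delta\rfloor$ nodes removes fewer than $m$ whole cliques, so the graph stays connected. For (c), give the last clique $n-\delta+1$ nodes and every other clique one node. This adds $m(n-\delta)+\binom{n-\delta+1}2$ edges, as required.

*A network for (a).* Let $m\ge2$. Take a path with $\delta-m+1$ nodes, and add $n-\delta$ nodes that form a clique with its last node. Then add $m-1$ nodes adjacent to all other nodes. The leaders are these $m-1$ nodes and the first node of the path.

For any positive weights, the controllable subspace is invariant under $\mathcal L_w$ and contains $e_v$ for each leader $v$. Applying $\mathcal L_w$ successively along the path shows that it contains $e_v$ for every path node. Hence $\gamma\ge\delta$.

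By the formula for the Laplacian spectrum of a join, every nonzero eigenvalue of $\mathcal L$ is at least $m-1$. Since the graph contains a clique on $n-\delta+1$ nodes, at least $n-\delta$ eigenvalues are at least $n-\delta+1$. Therefore
$$K_f\le n\Big(1+\frac{\delta-1}{m-1}\Big)\le\frac{3n\delta}{m}.\qquad∎$$

In particular, when $m\ge2$ and the fraction $\delta/n$ are fixed, the bounds in (a) and in (b) match within factors that do not depend on $n$.

## VI. Conclusion

We showed that the conflict between robustness and strong structural controllability holds for the dimension of SSC itself, and not only for its known lower bounds. For connected undirected networks, we determined the extremal trade-off up to polylogarithmic factors for connectivity, for the number of edges beyond $\binom{n-\delta}{2}$, and, with at least two leaders, for the Kirchhoff index.

The results have three limitations. They are extremal over all networks and do not give the best augmentation of a particular graph. The constants are large and the exponents are not optimized. Finally, our weights span many orders of magnitude, as the definition of SSC allows. Finding the exact logarithmic factor in Theorem 4.4, and the trade-off for weights confined to a fixed interval, remain open.
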